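\documentclass[11pt,a4paper]{article}

\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist{nosep,leftmargin=*}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\mathsf{EL}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\fm}[1]{\mathsf{#1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\cost}{cost}

\title{The Price of Equality in Ensemble Logic:\\
Succinctness, Alternation, and Exceptional Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

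\begin{document}
\maketitle

\begin{abstract}
Ensemble Logic $\EL(\Nat)$ quantifies over lengths and adds them, but has no atom that compares two of them. We ask how much longer specifications become as a result. Over any fixed non-empty finite set $\Prop$ of propositions, we prove that the worst-case size of the shortest $\EL(\Nat)$ formula equivalent to an $\FO(\Nat,<,+;\Prop)$ sentence of size $m$ is $2^{2^{\Theta(m)}}$. This is also the cost of eliminating equality atoms from $\EL(\Nat)$ extended with them. For a fixed number $r\geq3$ of quantifier blocks, the cost lies between $2^{\Omega(m^{r-2})}$ and $2^{O(m^{r-1}\log m)}$; for one block it is polynomial. The lower bounds are unconditional and survive sharing of subformulas. They come from the bounded-depth circuit complexity of finding cliques. In contrast, every sentence has a translation of size $O(m^2)$ that is correct on all but finitely many $\omega$-words. The drop from doubly exponential to quadratic size occurs when correctness is required only on words whose number of distinct suffixes exceeds a triply exponential threshold. Finally, on finite traces, replacing quantification over $\Nat$ by active-domain quantification in first-order logic with addition also costs $2^{2^{\Theta(m)}}$, even if the target may use arbitrary numerical predicates.
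\end{abstract}

\section{Introduction}\label{sec:intro}

Rules about durations often compare them: a follow-up must last as long as a treatment, or one delay must not exceed another. Ensemble Logic was proposed by Zhang~\cite{zhang} as a small language for temporal rules in biomedicine, and its discrete theory was developed by Droste and Zhang~\cite{dz}. Its formulas are
\begin{equation}\label{eq:syntax}
\varphi,\psi::=p\mid\varphi_u\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi
\mid\Diamond_t\varphi\mid\Box_t\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi,
\end{equation}
where $u,t$ are additive terms. Comparisons of terms were left out on purpose~\cite[Section~1]{zhang}. A formula can therefore learn about a number only by using it as a distance and inspecting the word.

Droste and Zhang embed $\EL(\Nat)$ into $\FO(\Nat,<,+;\Prop)$ and conjecture that the inclusion of language classes is proper. We ask a quantitative question about the same design decision.
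\begin{quote}
\emph{A property has a short description that compares lengths. How long must a description be that does not?}
\end{quote}
The answer is a double exponential. In particular the cost is finite, so the conjectured separation of language classes does not hold. The logics are separated by formula size, and the separation has an unusual form. For every sentence, a formula of quadratic size gives the right answer outside a finite set of ultimately periodic words. The remaining size is spent entirely on that finite set.

\paragraph*{Contributions}
Let $m$ be the size of the first-order sentence, with $\Prop$ fixed.
\begin{enumerate}
\item We show that one fixed $\EL(\Nat)$ formula interprets addition below the number of distinct suffixes of the word (\S\ref{sec:addition}).
\item We construct translations that trade size against the set of words on which they may fail. They range from a quadratic one with finitely many exceptions to a doubly exponential one with none (\S\ref{sec:upper}).
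\item We prove an unconditional lower bound in terms of size and quantifier alternation, using one proposition (\S\ref{sec:lower}). This is the main result.
\item We deduce that the worst-case cost is $2^{2^{\Theta(m)}}$, bound it for each fixed number of quantifier blocks, and locate the threshold at which it becomes quadratic (\S\ref{sec:classification}).
\item We obtain the same doubly exponential cost for passing from first-order quantification over $\Nat$ to active-domain quantification on finite traces (\S\ref{sec:finite}).
\end{enumerate}

\section{Background}\label{sec:back}

\subsection{A motivating example}

The rule that a review follows a dose no more slowly than the dose follows the start of therapy is naturally written
\[
\forall x\,\forall y\,\forall z\,
\bigl(\fm{Start}_x\wedge\fm{Dose}_{x+y}\wedge\fm{Review}_{x+y+z}\to z\leq y\bigr).
\]
This is outside the grammar~\eqref{eq:syntax}. However, a violation has $z=y+d+1$ for some $d$, so the rule is equivalent to
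\[
\neg\exists x\,\exists y\,\exists d\,
\bigl(\fm{Start}_x\wedge\fm{Dose}_{x+y}\wedge\fm{Review}_{x+y+y+d+1}\bigr).
\]
Reusing variables in this way is enough to simulate counter machines~\cite{dz}, and one might expect comparisons always to be cheap to remove. Table~\ref{tab:results} shows how far that expectation is justified. We write $\exp_3(x)$ for $2^{2^{2^x}}$.

\begin{table}[ht]
\caption{Worst-case $\EL(\Nat)$ size for first-order sentences of size $m$. The index of a word is its number of distinct suffixes, and $0<c<C$ are constants.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Quantifier blocks}&\textbf{Correctness required on}&\textbf{Size}\\
\midrule
$1$&all words&$m^{O(1)}$\\
$2$&all words&at most $2^{O(m\log m)}$\\
fixed $r\geq3$&all words&between $2^{\Omega(m^{r-2})}$ and $2^{O(m^{r-1}\log m)}$\\
unrestricted&all words&$2^{2^{\Theta(m)}}$\\
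unrestricted&words of index $\geq\exp_3(cm)$&$2^{2^{\Theta(m)}}$\\
unrestricted&words of index $\geq\exp_3(Cm)$&$O(m^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with earlier work}

Succinctness gaps between logics on words are classical. Stockmeyer's results~\cite{stockmeyer} imply a non-elementary gap between first-order logic with order and linear temporal logic. Exponential gaps separate two-variable logic from unary temporal logic~\cite{evw}, and four variables from three on linear orders~\cite{gs}. For Presburger arithmetic, Klaedtke~\cite{klaedtke} proved a tight triply exponential bound on the size of deterministic automata. In our problem the target has arbitrarily many variables and quantifier alternations, and its satisfiability problem is $\Sigma^1_1$-complete~\cite{dz}.

The hardness of Presburger arithmetic~\cite{fr} does not settle the question. It shows that a translation is hard to \emph{find}. A sentence without monadic predicates is nevertheless equivalent to $\top$ or $\bot$, so a lower bound on \emph{size} must exploit the way a sentence reads the word.

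Our tools have the following origins. Bounds on the ranges of Presburger quantifiers are due to Ferrante and Rackoff~\cite{ferrante} and, for bounded alternation, to Reddy and Loveland~\cite{rl}. We eliminate a whole quantifier block by the method of Haase, Krishna, Madnani, Mishra and Zetzsche~\cite{hkmmz}, keeping track of the period of the word. Short formulas for multiplication go back to Fischer and Rabin~\cite{fr}, and to F\"urer~\cite{furer} for bounded alternation. Coding truth assignments by residues modulo primes appears in~\cite{sm,haase}. The size--depth trade-off for cliques is due to Beame~\cite{beame}; we prove the instance we need by Rossman's method~\cite{rossman}. To our knowledge, the size of translations into Ensemble Logic has not been studied in the literature.

\section{Syntax, Semantics, and Cost}\label{sec:syntax}

Fix a finite non-empty set $\Prop$ of propositions. Implicit constants may depend on $\Prop$, and logarithms have base $2$. A \emph{word} is a map $\alpha:\Nat\to2^{\Prop}$. It has \emph{finite support} if $\alpha(i)=\emptyset$ for all large $i$.

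\begin{definition}[Ensemble Logic~\cite{zhang,dz}]
Terms are sums of variables and binary numerals. Formulas are given by~\eqref{eq:syntax}, where each modal length $t$ must be positive under every assignment. A formula is evaluated in a word $\alpha$, at a position $i$, under an assignment $\eta$ of natural numbers to variables:
\begin{itemize}
\item $p$ holds at $i$ if $p\in\alpha(i)$;
\item $\varphi_u$ holds at $i$ if $\varphi$ holds at $i+\eta(u)$;
\item $\Diamond_t\varphi$ (respectively $\Box_t\varphi$) holds at $i$ if $\varphi$ holds at some (respectively every) position of $[i,i+\eta(t))$.
\end{itemize}
Connectives have their usual meaning, and quantifiers range over $\Nat$. Closed formulas are evaluated at position $0$.
\end{definition}

The logic $\FO(\Nat,<,+;\Prop)$ has the same terms and the atoms $u=v$, $u<v$ and $P_p(u)$, where $P_p=\{i\mid p\in\alpha(i)\}$. A \emph{sentence} always means a sentence of this logic unless stated otherwise. In both logics, \emph{size} is the number of nodes in the syntax tree, including terms, with each numeral weighted by its binary length. The connectives $\to$ and $\leftrightarrow$ are abbreviations. Prenexing preserves size, so we take sentences to be prenex. A $\Sigma_r$ formula has $r$ alternating quantifier blocks, the first existential.

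\begin{definition}[Cost]
For $m\geq3$ and $1\leq r\leq m$, let $\cost(m,r)$ be the least $s$ such that every sentence of size at most $m$ with at most $r$ quantifier blocks is equivalent to a closed $\EL(\Nat)$ formula of size at most $s$. Put $\cost(m):=\cost(m,m)$.
\end{definition}

\begin{definition}[Index]
Given $\alpha$, write $i\sim j$ if $\alpha(i+z)=\alpha(j+z)$ for all $z\in\Nat$. The \emph{index} $\ind(\alpha)\in\Nat\cup\{\infty\}$ is the number of classes of $\sim$. We write $\langle i\rangle$ for the least member of the class of $i$.
\end{definition}

The relation $\sim$ is a congruence of $(\Nat,+)$, and the standard description of these congruences applies. If the index is infinite, then $\sim$ is equality. If the index is $n<\infty$, there are $a\geq0$ and $\pi\geq1$ with $a+\pi=n$ and
\begin{equation}\label{eq:cong}
i\sim j\quad\Longleftrightarrow\quad i=j\ \text{ or }\ \bigl(i,j\geq a\text{ and }i\equiv j\!\!\pmod\pi\bigr).
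\end{equation}
The word is then determined by $a$ and its first $n$ letters. Hence only finitely many words have index below a given integer. In all cases, $\langle i\rangle=i$ exactly when $i<\ind(\alpha)$.

\section{Interpreting Addition below the Index}\label{sec:addition}

Bound variables in the following abbreviations are always fresh. Put
\[
\fm{Same}(u,v):=\bigwedge_{p\in\Prop}(p_u\leftrightarrow p_v),
\qquad
u\approx v:=\forall z\,\fm{Same}(u+z,v+z).
\]
At position $0$, the formula $u\approx v$ says that $\eta(u)\sim\eta(v)$. This is the usual replacement of equality by indistinguishability. It gives addition modulo $\sim$. To detect when a sum wraps around, we use the lexicographically least rotation of the period as a marker.

Fix a linear order on $2^{\Prop}$. Let $\fm{Leq}(u,v)$ be a Boolean combination of the formulas $p_u,p_v$ saying that the letter at offset $u$ is at most the letter at offset $v$. Define
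\begin{align*}
\fm{Cyc}&:=\exists y\,(0\approx y+1),\\
\fm{Min}&:=\fm{Cyc}\wedge\forall y\,\bigl(\fm{Leq}(0,y)\wedge
 \forall z\,(\Box_{z+1}\fm{Same}(0,y)\to\fm{Leq}(z+1,y+z+1))\bigr),\\
\fm{Small}(t)&:=\neg\forall d\,\Diamond_{t+1}(\fm{Cyc}\wedge\fm{Min}_d),\\
\fm{Add}(u,v,w)&:=(u\approx0\wedge v\approx w)\\
&\qquad\vee\exists x\,\exists y\,\bigl(x+1\approx u\wedge y\approx v\wedge
 x+y+1\approx w\wedge\fm{Small}(x+y)\bigr),\\
\fm{Base}(b)&:=b\approx b+b+1.
\end{align*}

\begin{lemma}[Addition and base]\label{lem:add}
Let $\alpha$ have index $n\leq\infty$. At position $0$, identifying terms with their values:
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.2em]
\item $\fm{Add}(u,v,w)$ holds iff $\langle u\rangle+\langle v\rangle=\langle w\rangle$.
\item $\exists b\,\fm{Base}(b)$ holds iff $n<\infty$. If $\fm{Base}(b)$ holds, then $B:=\langle b\rangle+1$ satisfies $\sqrt n\leq B\leq n$ and
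\begin{equation}\label{eq:periodic}
\alpha(i+B)=\alpha(i)\qquad\text{for all }i\geq B.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} We first show that $\fm{Small}(t)$ holds iff $t+1<n$. If $n=\infty$, then $\fm{Cyc}$ holds nowhere and both statements are true. Otherwise take $a,\pi$ from~\eqref{eq:cong}. Then $\fm{Cyc}$ holds exactly at the positions $i\geq a$. At such a position, $\fm{Min}$ says that the current suffix is lexicographically least among the $\pi$ distinct suffixes that start at or after $a$. So it holds on exactly one residue class modulo $\pi$ within $[a,\infty)$. Consequently $\fm{Small}(t)$ fails iff $[a,t]$ meets every residue class modulo $\pi$, that is, iff $t+1\geq a+\pi=n$.

The first disjunct of $\fm{Add}$ expresses the required equation together with $\langle u\rangle=0$. In the second, $x+y+1<n$, so $x+1$, $y$ and $x+y+1$ equal $\langle u\rangle$, $\langle v\rangle$ and $\langle w\rangle$. Conversely, if the equation holds and $\langle u\rangle>0$, take $x=\langle u\rangle-1$ and $y=\langle v\rangle$.

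\textbf{(ii)} Since $b\neq2b+1$, the formula $\fm{Base}(b)$ holds iff $n<\infty$, $b\geq a$ and $\pi\mid b+1$. Thus $B$ is the multiple of $\pi$ in $(a,n]$, which gives~\eqref{eq:periodic}. Also $2B\geq(a+1)+\pi=n+1\geq2\sqrt n$.
\end{proof}

\section{Upper Bounds via Bounded Witnesses}\label{sec:upper}

On a word of finite index we will represent numbers by tuples of digits in base $B$. The number of digits must be independent of the word, so we need quantifier bounds with an explicit dependence on $B$. Put
\[
\Lambda(m,0):=1,\qquad\Lambda(m,i):=(1+m/i)^i\quad(i\geq1),\qquad
\ell(m,r):=\bigl\lceil m^{9\Lambda(m,r-1)}\bigr\rceil.
\]
The function $\Lambda(m,i)$ is non-decreasing in $i$, and $\Lambda(m,m)=2^m$.

We use the proximity theorem of integer programming with objective function zero; see also~\cite[Theorem~17.2]{schrijver}.

\begin{lemma}[Cook--Gerards--Schrijver--Tardos~\cite{cgst}]\label{lem:prox}
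Let $A$ be an integer matrix with $k$ columns whose subdeterminants have absolute value at most $\Delta$, and let $f$ be a rational vector. If $Q=\{y\in\mathbb R^k\mid Ay\leq f\}$ contains an integer point, then every point of $Q$ is within distance $k\Delta$, in the maximum norm, of an integer point of $Q$.
\end{lemma}

Fix an integer $B\geq1$. For integers $H\geq3$ and $M\geq1$, call a subset of $\Nat^e$ \emph{$(H,M)$-simple} if it is a finite Boolean combination of residue classes modulo $MB$ and of integer inequalities $c\cdot x\leq c_0$ with $\|c\|_\infty\leq H$ and $|c_0|\leq MB$. The proof of the next lemma follows the approach of~\cite{hkmmz}.

\begin{lemma}[Eliminating a block]\label{lem:block}
Let $X\subseteq\Nat^{e+k}$ be $(H,M)$-simple, where $k\geq1$, and put $H':=((k+1)H)^{k+1}$. Then $X':=\{x\in\Nat^e\mid\exists y\,(x,y)\in X\}$ is $(H',M\cdot H'!)$-simple. Moreover, every $x\in X'$ has a witness $y$ with
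\[
\|y\|_\infty\leq(H')^2\bigl(\|x\|_1+MB\bigr).
\]
\end{lemma}

\begin{proof}
Passing to disjunctive normal form, it suffices to treat a set given by
\[
Ay\leq Ex+f,\qquad(x,y)\equiv(x^\circ,y^\circ)\pmod{MB},
\]
where the entries of $A,E$ have absolute value at most $H$, where $\|f\|_\infty\leq2MB$, and where the inequalities include $y\geq0$. Put $\Delta:=(kH)^k$. This bounds every determinant of order at most $k$ with entries bounded by $H$, and $(k+1)H\Delta\leq H'$.

Let $x$ belong to the projection. The polyhedron $Q=\{y\mid Ay\leq Ex+f\}$ is non-empty and lies in the non-negative orthant. It therefore has a vertex $v=A_I^{-1}(E_Ix+f_I)$, for some set $I$ of $k$ rows. Lemma~\ref{lem:prox}, applied to $(Q-y^\circ)/(MB)$, gives a witness $y$ with $\|y-v\|_\infty\leq k\Delta MB$. Let $h:=|\det A_I|\leq\Delta$ and $F:=hA_I^{-1}E_I$. By Cramer's rule, $F$ is an integer matrix with entries bounded by $\Delta$. The integer vector
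\[
g:=hy-Fx=hA_I^{-1}f_I+h(y-v)
\]
satisfies $\|g\|_\infty\leq(2\Delta+k\Delta^2)MB\leq H'\Delta MB$. The bound on $y=(Fx+g)/h$ follows.

The projection is thus the union, over all $I$ with $A_I$ invertible and all integer vectors $g$ within this bound, of the sets defined by
\[
x\equiv x^\circ\!\!\pmod{MB},\qquad
Fx+g\equiv hy^\circ\!\!\pmod{hMB},\qquad
(AF-hE)x\leq hf-Ag.
\]
Indeed, these conditions say precisely that $(Fx+g)/h$ is a witness. The coefficients of the inequalities are bounded by $(k+1)H\Delta\leq H'$. Their constants are bounded by
$(2\Delta+kHH'\Delta)MB\leq(H')^2MB\leq H'!\,MB$. Finally, $h$ divides $H'!$.
\end{proof}

\begin{lemma}[Quantifier ranges]\label{lem:range}
Let $\theta$ have size at most $m$ and at most $r$ quantifier blocks. Suppose that $\alpha$ satisfies~\eqref{eq:periodic} and that $U\geq2^{\ell(m,r)}B$. Then the truth value of $\theta$ in $\alpha$ is unchanged when the variables of the $i$th block, counted from the outside, are restricted to $[0,U^i)$.
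\end{lemma}

\begin{proof}
We may assume that there are exactly $r$ blocks. Each term of $\theta$ has coefficients at most $m$ and constant part less than $2^{m-1}$. By~\eqref{eq:periodic}, an atom $P_p(u)$ is a Boolean combination of inequalities $u\leq i$ with $0\leq i<B$ and of congruences modulo $B$. Hence the quantifier-free part defines an $(H_0,M_0)$-simple set, with $H_0=m$ and $M_0=2^m$.

Apply Lemma~\ref{lem:block} from the inside out, using complements at universal blocks. Let $k_1,\ldots,k_r$ be the block lengths in this order, and $(H_i,M_i)$ the successive parameters. As $2\leq k_i+1\leq m$, we have $m^2H_i\leq(m^2H_{i-1})^{k_i+1}$. The inequality of arithmetic and geometric means gives
\[
H_i\leq m^{3(k_1+1)\cdots(k_i+1)}\leq m^{3\Lambda(m,i)}.
\]
Put $Z:=m^{3\Lambda(m,r-1)}\geq m^3$. Then $\log M_{r-1}\leq m+mZ\log Z$ and $H_r\leq(mZ)^m\leq Z^{2m}$. So $K:=2H_r^2M_{r-1}$ satisfies
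\[
\log K\leq1+4m\log Z+m+mZ\log Z\leq Z^3\leq\ell(m,r).
\]
Now consider the $i$th block from the outside, and suppose that all earlier variables have values below $U^{i-1}$. If this block has a witness, or a counterexample in the universal case, it has one of norm at most
\[
H_r^2\bigl(mU^{i-1}+M_{r-1}B\bigr)<KBU^{i-1}\leq U^i.
\]
By induction from the innermost block, each restricted subformula therefore agrees with its unrestricted version whenever its free variables respect their bounds.
\end{proof}

\begin{theorem}[Size against exceptions]\label{thm:tradeoff}
Let $\theta$ have size at most $m$ and at most $r$ quantifier blocks, and let $L\geq1$ be an integer. In time polynomial in $m+L$ one can construct a closed $\EL(\Nat)$ formula $\theta^{[L]}$ of size $O(m^2L)$ that agrees with $\theta$ on every word $\alpha$ with
\[
\ind(\alpha)^L\geq2^{\ell(m,r)},
\]
including every word of infinite index.
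\end{theorem}

\begin{proof}
\textbf{Infinite index.} Obtain $\theta^\infty$ by replacing $P_p(u)$ with $p_u$, $u=v$ with $u\approx v$, and $u<v$ with $\exists d\,(u+d+1\approx v)$. It has size $O(m)$ and is correct whenever $\sim$ is equality.

\smallskip\noindent\textbf{Finite index.} Suppose that $n=\ind(\alpha)$ is finite, that $n^L\geq2^{\ell(m,r)}$, and that $\fm{Base}(b)$ holds. Let $B=\langle b\rangle+1$. Since $n\geq2$ and $B^2\geq n$, we have $B\geq2$, and $U:=B^{3L}$ satisfies the hypothesis of Lemma~\ref{lem:range}. Under the restrictions of that lemma, every subterm has value at most $mU^r+2^m<U^{m+1}$. So $D:=3L(m+1)$ digits in base $B$ suffice.

A variable $x$ satisfying $\exists y\,\fm{Add}(x,y,b)$ represents the digit $\langle x\rangle<B$. The numerals $0$ and $1$ represent themselves. For digits $x,y,z$ and carries $c,c'\in\{0,1\}$, the equation $x+y+c=z+Bc'$ is equivalent to
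\[
\bigl(c'=0\wedge x+y+c=z\bigr)\ \vee\
\bigl(c'=1\wedge(B-1-x)+(B-1-y)+(1-c)=B-1-z\bigr).
\]
Whenever one of these two equations holds, its summands and partial sums lie in $[0,B)$. By Lemma~\ref{lem:add}, the condition is therefore expressed by a fixed formula built from $\fm{Add}$ and $\approx$, with parameter $b$. Join $D$ copies, quantify the carries existentially, and require the first and last carries to be $0$. This gives a formula of size $O(D)$ for addition of $D$-digit numbers.

Replace each variable in the $i$th block of $\theta$ by a tuple of $D$ variables. Relativise its quantifier to tuples of digits that vanish outside the lowest $3Li$ places. In each atom, name the values of all subterms by existentially quantified digit tuples and impose the appropriate additions. A numeral of $e$ bits is built from $0$ and $1$ by at most $2e$ additions. Equality is digitwise $\approx$, and $u<v$ is expressed by the existence of a tuple $d$ with $u+d+1=v$.

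For an atom $P_p(u)$, let $x$ be the variable representing the lowest digit of $u$. Use $p_x$ if all higher digits vanish, and $p_{x+b+1}$ otherwise. This is correct by~\eqref{eq:periodic}, because $x\sim\langle x\rangle$ and $x+b+1\sim\langle x\rangle+B$.

The resulting formula $\theta^{\mathrm{dig}}(b)$ uses $O(m)$ tuples and additions, so has size $O(mD)$. Its text depends only on $\theta$, $m$ and $L$. Set
\[
\theta^{[L]}:=\bigl(\neg\exists b\,\fm{Base}(b)\wedge\theta^\infty\bigr)
\vee\exists b\,\bigl(\fm{Base}(b)\wedge\theta^{\mathrm{dig}}(b)\bigr).\qedhere
\]
\end{proof}

\begin{corollary}[Upper bounds]\label{cor:upper}
Every sentence of size $m$ agrees on all but finitely many words with a polynomial-time computable $\EL(\Nat)$ formula of size $O(m^2)$. Moreover, uniformly in $r$,
\[
\cost(m,r)\leq m^{O(\Lambda(m,r-1))}.
\]
\end{corollary}

\begin{proof}
For the first claim take $L=1$. For the second take $L=\ell(m,r)$. Then $\theta^{[L]}$ is correct except possibly on the $2^{|\Prop|}$ words of index $1$, which are the constant words. Each of these is defined by a formula of constant size, so the remaining errors can be corrected individually.
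\end{proof}

\section{Lower Bounds via Clique Detection}\label{sec:lower}

The preceding translation splits one large number into many digits. We now show that a comparable growth in size is unavoidable. A first-order sentence can store a whole truth assignment in one number, far larger than the support of the word. On the same word, an $\EL(\Nat)$ variable has only about as many distinguishable values as there are positions up to the end of the support.

\begin{lemma}[From formulas to circuits]\label{lem:circuit}
Let $\varphi$ be a closed $\EL(\Nat)$ formula with $s$ distinct subformulas, and let $N\geq1$. On words with $\alpha(i)=\emptyset$ for all $i\geq N$, the truth value of $\varphi$ is computed from the first $N$ letters by a circuit of depth at most $s$ and size at most $s(N+2)^{s+2}$.
\end{lemma}

Here and below, circuits have negation gates and conjunction and disjunction gates of arbitrary positive fan-in. Their inputs are literals or constants, and their size is the number of wires.

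\begin{proof}
By induction, the truth value of a subformula at $i$ under $\eta$ depends only on $\min(i,N)$ and the numbers $\min(\eta(x),N+1)$. Indeed, these determine $\min(\eta(u),N+1)$ for each term $u$, and hence $\min(i+\eta(u),N)$. They also determine the truncated window
\[
\{\min(j,N)\mid i\leq j<i+\eta(t)\}=\bigl[\min(i,N),\ \min(i+\eta(t)-1,N)\bigr].
\]
Quantifiers may therefore range over $\{0,\ldots,N+1\}$.

As $\varphi$ is closed, at most $s$ variables occur in it. Create a node for each subformula, truncated position and truncated assignment. There are at most $s(N+2)^{s+1}$ nodes. Each is an input or a gate on at most $N+2$ nodes belonging to immediate subformulas. A path meets each subformula at most once.
\end{proof}

We will contradict the following instance of the clique trade-off of Beame~\cite{beame}. Both the depth and the clique size grow, so we include a proof for these parameters.

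\begin{lemma}[Clique lower bound]\label{lem:clique}
Let $t$ be a sufficiently large integer, $n=2^{t^5}$ and $\kappa=3t^2$. Every circuit of depth at most $t$ that decides whether a graph on $n$ vertices has a $\kappa$-clique has size greater than $n^{t/2}$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

On the first-order side we need multiplication in which one factor is bounded and the other is arbitrary. The following variant of the constructions in~\cite{fr,furer} receives its bounds as parameters and spends one quantifier block per level.

\begin{lemma}[Short multiplication]\label{lem:mul}
Let $k\geq2$ and $R_i:=2^{k^i}$. For each $j\geq1$ there is a $\Sigma_j$ Presburger formula $\fm{Mul}_j(x,y,z)$ of size $O(kj)$, with further free variables $b_0,\ldots,b_{j-1}$, such that whenever $b_i=R_i-1$ for all $i<j$ and $x<R_j$,
\[
\fm{Mul}_j(x,y,z)\quad\Longleftrightarrow\quad z=xy.
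\]
\end{lemma}

\begin{proof}
Start with $\fm{Mul}_0:=(x=0\wedge z=0)\vee(x=1\wedge z=y)$, which is correct for $x<R_0=2$. To pass from $i$ to $i+1$, write $x<R_{i+1}=R_i^k$ with $k$ digits in base $R_i$ and apply Horner's rule. Let $\Gamma$ be the conjunction of $x_0=z_0=0$, $x_k=x$, $z_k=z$ and
\[
d_s\leq b_i,\qquad x_s=e_s+x_{s-1}+d_s,\qquad z_s=f_s+z_{s-1}+g_s\qquad(1\leq s\leq k).
\]
Let $\mathcal T$ consist of the $3k$ triples
\[
(b_i,x_{s-1},e_s),\qquad(b_i,z_{s-1},f_s),\qquad(d_s,y,g_s).
\]
Suppose that $\Gamma$ holds and that the third entry of each triple is the product of the first two. Then $x_s=R_ix_{s-1}+d_s$ and $z_s=R_iz_{s-1}+d_sy$. Thus $z_s=x_sy$ by induction, and $z=xy$. Conversely, if $z=xy$, the digits of $x$ give values with these properties.

Define $\fm{Mul}_{i+1}$ by existentially quantifying the auxiliary variables in $\Gamma\wedge\Psi$, where $\Psi$ checks the products. For $i=0$, let $\Psi$ consist of $3k$ copies of $\fm{Mul}_0$. For $i\geq1$, let it be
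\[
\forall u\,\forall v\,\forall w\,\Bigl(\fm{Mul}_i(u,v,w)\to
\bigwedge_{(u',v',w')\in\mathcal T}(u=u'\wedge v=v'\to w=w')\Bigr).
\]
Under $\Gamma$ every first entry $u'$ is less than $R_i$, so this check is correct by induction. The $\Sigma_i$ formula $\fm{Mul}_i$ occurs once, and negatively. Hence $\fm{Mul}_{i+1}$ has a $\Sigma_{i+1}$ prenex form, and each level adds $O(k)$ to the size.
\end{proof}

\begin{theorem}[Succinctness lower bound]\label{thm:lower}
There is a constant $C_0$ with the following property. Let $k\geq2$ and $j\geq1$ satisfy $k^j\geq C_0$, and put $T:=2^{k^j/17}$. There is a $\Sigma_{j+2}$ sentence $\theta_{k,j}$ of size at most $C_0kj$, with one monadic predicate, such that every closed $\EL(\Nat)$ formula that agrees with $\theta_{k,j}$ on all words of finite support and index at least $2^T$ has at least $T$ distinct subformulas.
\end{theorem}

\begin{proof}
\textbf{The sentence.} Fix $p\in\Prop$ and split $P_p$ into four tracks, $X_e(u):=P_p(u+u+u+u+e)$ for $0\leq e\leq3$. Let $\theta_{k,j}$ be the prenex form of
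\begin{align*}
\exists b_0\cdots\exists b_j\,\exists c\,\Bigl[\ &b_0<\cdots<b_j\ \wedge\ \bigwedge_{i\leq j}X_3(b_i)\\
&\wedge\ \forall x\,\Bigl(X_2(x)\to\exists\nu\,\exists y\,\exists z\,
\bigl(\nu\leq b_j\wedge\fm{Mul}_j(\nu,y,z)\\
&\hspace{11em}\wedge\bigvee_{e\in\{0,1\}}(X_e(x+\nu)\wedge c=z+e)\bigr)\Bigr)\Bigr].
\end{align*}
The quantifiers on $\nu,y,z$ merge with the first block of $\fm{Mul}_j$. So this is a $\Sigma_{j+2}$ sentence of size $O(kj)$.

\smallskip\noindent\textbf{Encoding satisfiability.} Put $R:=R_j$. Consider Boolean variables named by primes $\nu<R$, and write $(\nu,e)$ for the literal asserting that variable $\nu$ has value $e$. Take a list of clauses $\gamma_0,\ldots,\gamma_{J-1}$, some of which are declared \emph{active}. Encode it by the word with
\begin{gather*}
X_3=\{R_0-1,\ldots,R_j-1\},\qquad X_2=\{hR\mid\gamma_h\text{ is active}\},\\
X_e=\{hR+\nu\mid(\nu,e)\in\gamma_h\}\quad(e=0,1),
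\end{gather*}
in which all other propositions are false everywhere. On this word, the first line of the sentence forces $b_i=R_i-1$. By Lemma~\ref{lem:mul}, the sentence then says that for some $c$, every active clause contains a literal $(\nu,e)$ with $c\bmod\nu=e$.

Given such a $c$, set variable $\nu$ to $1$ exactly when $c\bmod\nu=1$. This satisfies the active clauses. Conversely, the Chinese remainder theorem turns any satisfying assignment into such a $c$. Thus $\theta_{k,j}$ holds iff the active clauses are satisfiable.

\smallskip\noindent\textbf{Encoding cliques.} Put $t:=\lfloor R^{1/16}\rfloor$, $n:=2^{t^5}$ and $\kappa:=3t^2$. By the choice of $C_0$ we may assume that $R$ is as large as required. In particular $T=R^{1/17}\leq t/7$, and by Chebyshev's estimate there are at least $\kappa t^5=3t^7$ primes below $R$. Use these primes for $\kappa$ groups of $t^5$ Boolean variables, each group spelling a vertex in $\{0,\ldots,n-1\}$.

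For each pair of groups $i<i'$ and each ordered pair of vertices $(v,v')$, list the clause saying that group $i$ does not spell $v$ or group $i'$ does not spell $v'$. There are $J=\binom\kappa2n^2$ clauses. Given a graph $G$ on these vertices, make this clause active iff $v=v'$ or $\{v,v'\}$ is not an edge. For the resulting word $\alpha_G$,
\[
\alpha_G\models\theta_{k,j}\quad\Longleftrightarrow\quad G\text{ has a }\kappa\text{-clique}.
\]
Every bit of $\alpha_G$ is a constant or a negated edge variable. The word is empty from position $N:=4RJ$ onwards, and $N+2\leq n^3$ because $R<(t+1)^{16}$. The literals of the last clause are always written, so the last non-empty position is at least $4(J-1)R\geq n$. Suffixes starting at or before the last non-empty position are pairwise distinct. Hence $\ind(\alpha_G)>n\geq2^T$.

\smallskip\noindent\textbf{The contradiction.} Suppose that $\varphi$ agrees with $\theta_{k,j}$ as in the statement and has $s<T\leq t/7$ distinct subformulas. Then it is correct on every $\alpha_G$. Lemma~\ref{lem:circuit} yields a circuit for $\kappa$-clique of depth at most $t$ and size at most
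\[
s(N+2)^{s+2}\leq n^{3s+7}\leq n^{t/2}.
\]
This contradicts Lemma~\ref{lem:clique}.
\end{proof}

\textbf{Remark.} The theorem counts distinct subformulas only. It therefore also applies to formulas stored as directed acyclic graphs, even when terms and numerals cost nothing.

\section{The Succinctness Classification}\label{sec:classification}

Let $\EL^=(\Nat)$ extend $\EL(\Nat)$ with atoms $u=v$, which hold iff $\eta(u)=\eta(v)$.

\begin{theorem}[The price of equality]\label{thm:main}
For every fixed non-empty finite $\Prop$, the following hold as $m\to\infty$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=2.4em]
\item $\cost(m)=2^{2^{\Theta(m)}}$. The worst-case cost of translating closed $\EL^=(\Nat)$ formulas of size at most $m$ into $\EL(\Nat)$ is also $2^{2^{\Theta(m)}}$.
\item $\cost(m,1)=m^{O(1)}$ and $\cost(m,2)\leq2^{O(m\log m)}$. For each fixed $r\geq3$,
\[
2^{\Omega(m^{r-2})}\leq\cost(m,r)\leq2^{O(m^{r-1}\log m)}.
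\]
\item There are constants $0<c<C$ such that the worst-case cost of translating sentences of size at most $m$ is $2^{2^{\Theta(m)}}$ when agreement is required only on words of index at least $\exp_3(cm)$, and $O(m^2)$ when it is required only on words of index at least $\exp_3(Cm)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} Corollary~\ref{cor:upper} gives $\cost(m)\leq m^{O(2^m)}$. For the lower bound, apply Theorem~\ref{thm:lower} with $k=2$ and $j=\lfloor m/(2C_0)\rfloor$.

For the second assertion it suffices to translate between sentences and $\EL^=(\Nat)$ with linear growth in both directions. In one direction, replace $P_p(u)$ by $p_u$ and $u<v$ by $\exists d\,(u+d+1=v)$. In the other, use the forward embedding of~\cite{dz}, which keeps the current position in a variable $z$ and turns modalities into bounded quantifiers. Leave equations unchanged. To avoid copying terms, translate a displacement by $u$ with a fresh position variable $z'$ and the condition $z'=z+u$.

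\textbf{(ii)} The upper bounds are instances of Corollary~\ref{cor:upper}. For the lower bound take $j=r-2$ and $k=\lfloor m/(C_0j)\rfloor$.

\textbf{(iii)} With the parameters in (i), we have $2^T=\exp_3(j-\log17)\geq\exp_3(cm)$ for a suitable $c>0$ and all large $m$. So Theorem~\ref{thm:lower} still applies. For a suitable $C$ we have $2^{\ell(m,m)}\leq\exp_3(Cm)$, and then Theorem~\ref{thm:tradeoff} applies with $L=1$.
\end{proof}

\section{Finite Traces and Active-Domain Quantification}\label{sec:finite}

A finite trace $\sigma$ of length $N\geq1$ can be queried in two ways. One may pad it to the word $\sigma\{\#\}^\omega$, with a new proposition $\#$, and quantify over $\Nat$. Or one may quantify over $D_N=\{0,\ldots,N-1\}$ only. Passing from the first reading to the second is a collapse problem of the kind studied in database theory~\cite{bl,schweikardt}. Our concern is its effect on size.

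An \emph{active sentence} is a first-order sentence evaluated over $D_N$, with order, the ternary relation $x+y=z$, and the predicates $P_p$. In the \emph{active-domain semantics} of $\EL(\Nat)$ from~\cite{dz}, quantifiers and windows are cut down to $D_N$, and a displacement that leaves $D_N$ is false.

\begin{corollary}[Cost of active-domain quantification]\label{cor:finite}
The worst-case cost of translating an $\FO(\Nat,<,+;\Prop\cup\{\#\})$ sentence of size at most $m$, read on padded traces, into an active sentence that agrees with it on all non-empty finite traces is $2^{2^{\Theta(m)}}$. The same holds if the active sentence may use arbitrary numerical predicates, or if the target is $\EL(\Nat)$ under the active-domain semantics.
\end{corollary}

\begin{proof}
\textbf{Upper bound.} A padded trace satisfies~\eqref{eq:periodic} with $B=N$. For $N\geq2$, use the digit construction of Theorem~\ref{thm:tradeoff} with $L=\ell(m,m)$, taking the elements of $D_N$ as digits and its maximum as $b$. A tuple satisfies $P_\#$ iff some higher digit is non-zero. For $p\in\Prop$, it satisfies $P_p$ iff all higher digits vanish and its lowest digit satisfies $P_p$. The finitely many traces of length $1$ are treated individually.

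The resulting active sentence translates linearly into active-domain $\EL(\Nat)$. There, at position $0$, the formula $\top_u$ says that $u<N$. So $x+y=z$ is expressed by $\forall w\,(\top_{x+y+w}\leftrightarrow\top_{z+w})$, equality is the special case $y=0$, and $x<y$ is expressed by $\exists w\,(\top_{x+w}\wedge\neg(\top_{y+w}))$.

\smallskip\noindent\textbf{Lower bound.} In each of the three target logics, expanding quantifiers and windows turns a formula of size $s$ on traces of length $N$ into a circuit within the bounds of Lemma~\ref{lem:circuit}. Numerical atoms become constants. Apply the proof of Theorem~\ref{thm:lower}, with $k=2$, to the first $N=4RJ$ letters of $\alpha_G$. The padding does not affect $\theta_{2,j}$, which does not mention $\#$.
\end{proof}

\section{Discussion: Few Quantifier Blocks}

Two questions about bounded alternation remain open. First, we have no superpolynomial lower bound for two blocks. Our hard sentences use three blocks to choose an assignment, a clause and a literal, and the clauses are too wide to be written out in a short formula. Second, for fixed $r\geq3$ the exponents in Theorem~\ref{thm:main}(ii) differ by a factor of order $m\log m$.

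\section{Conclusion}

Omitting comparisons from Ensemble Logic costs a double exponential in formula size in the worst case, and an exponential already for three quantifier blocks. The cause is that a variable without comparisons carries no more information than the word can reveal about it. On words with sufficiently many distinct suffixes this restriction is mild, and a quadratic translation exists. On the finitely many other words, a first-order variable can hold an entire solution to a search problem, and circuit lower bounds show that no short Ensemble Logic formula can always make up for this.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:clique}}

We follow Rossman's planted-clique method~\cite{rossman}, with generous parameters. A \emph{$q$-restriction} leaves each variable free with probability $q$ and otherwise gives it a uniformly random value, independently for all variables. We use H\aa stad's switching lemma~\cite{hastad} in its decision-tree form~\cite[Section~4.4]{odonnell}: if a function has a DNF or CNF of width at most $w$, then the probability that a $q$-restriction leaves it with decision-tree depth at least $d$ is at most $(5qw)^d$.

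Suppose that a circuit of depth at most $t$ and size at most $n^{t/2}$ decides $\kappa$-clique. Replace each gate of fan-in greater than two by a chain of binary gates. The new circuit has at most $n^{t/2}$ gates. The function $g$ at any one of them is still computable, with unbounded fan-in, in depth at most $t$ with at most $n^{t/2}$ gates. For a function $f$ of edge variables, let $V(f)$ be the set of endpoints of the edges on which $f$ depends. All estimates below are for sufficiently large $t$.

\smallskip\noindent\textbf{A random restriction.} Put $\delta:=2^{-t^3}$, $q:=2^{-2t^2}$ and $w:=3t^4$. Form $\rho$ by first leaving each edge free with probability $\delta$, independently, and setting it to $0$ otherwise, and then applying $t$ independent $q$-restrictions.

Fix $g$ and a circuit for it as just described. Suppose that after $i-1$ of the $q$-restrictions, all gates of height less than $i$ have decision-tree depth at most $w$. Then each gate of height $i$ has a DNF or CNF of width at most $w$. After the next restriction it has decision-tree depth at most $w$, except with probability
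\[
(5qw)^w\leq2^{-t^2w}=n^{-3t}.
\]
By a union bound, $g|_\rho$ has decision-tree depth at most $w$ except with probability $n^{-2t}$. A tree of this depth mentions fewer than $2^w$ edges. Since always $|V(g|_\rho)|\leq n$, we obtain
\begin{equation}\label{eq:moment}
\mathbb E\,|V(g|_\rho)|^u\leq2^{(w+1)u}+1\qquad(1\leq u\leq2t).
\end{equation}

Under $\rho$ the edges are treated independently. Each is free with probability $\sigma:=\delta q^t=2^{-3t^3}$. Conditional on being fixed, it has value $1$ with probability $\mu:=(\delta-\sigma)/(2(1-\sigma))\leq\delta$. We may therefore sample $\rho$ as follows. Choose a random graph $G$ with edge probability $\mu$ and an independent random edge set $F$ with edge probability $\sigma$, and fix the edges outside $F$ as in $G$.

\smallskip\noindent\textbf{Critical sets are rare.} For a vertex set $U$, let $g^{G,U}$ result from $g$ by leaving the edges inside $U$ free and fixing all others as in $G$. Call $U$ \emph{critical for $g$} if $V(g^{G,U})=U$. This event depends on $G$ and not on $F$. If $U$ is critical and all edges inside $U$ belong to $F$, then $g^{G,U}$ is a restriction of $g|_\rho$, and so $U\subseteq V(g|_\rho)$. Thus the number $Y_{g,u}$ of critical sets of size $u$ satisfies
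\[
\sigma^{\binom u2}\,\mathbb E\,Y_{g,u}\leq\mathbb E\,|V(g|_\rho)|^u.
\]
For $1\leq u\leq2t$ we have $\sigma^{-\binom u2}\leq2^{3t^4u}$, so~\eqref{eq:moment} gives $\mathbb E\,Y_{g,u}\leq2^{7t^4u}$.

Choose a uniformly random set $A$ of $\kappa$ vertices, independently of $G$. It contains a given $u$-set with probability at most $(\kappa/n)^u$. The probability that $A$ contains a set of size in $(t,2t]$ that is critical for some gate of the binary circuit is therefore at most
\[
n^{t/2}\sum_{u=t+1}^{2t}\Bigl(\frac{\kappa\,2^{7t^4}}{n}\Bigr)^u
\leq n^{t/2}\cdot t\cdot n^{-(t+1)/2}<\frac12.
\]
Put $h:=\kappa-t$, so that $(h-1)/2\geq t^2+1$. The probability that $G$ has an $h$-clique is at most
$(n\delta^{(h-1)/2})^h\leq2^{-t^3h}<1/2$. Fix $G$ and $A$ for which neither event occurs.

\smallskip\noindent\textbf{Induction through the circuit.} For every input or gate $g$ of the binary circuit, put $W_g:=V(g^{G,A})\subseteq A$. The function $g^{G,A}$ depends only on edges inside $W_g$, so fixing its other edges as in $G$ changes nothing. Hence $W_g$ is critical for $g$.

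For an input, $|W_g|\leq2\leq t$. For a gate, $W_g$ is contained in the union of the sets belonging to its at most two predecessors. If these have size at most $t$, then $|W_g|\leq2t$, and the choice of $G$ and $A$ forces $|W_g|\leq t$. By induction, the set $W$ belonging to the output has size at most $t$.

The circuit accepts $G$ with all edges inside $A$ added. By the definition of $W$, it also accepts $G$ with only the edges inside $W$ added. Removing the vertices of $W$ from a $\kappa$-clique of that graph leaves a clique of $G$ with at least $\kappa-t=h$ vertices. This contradicts the choice of $G$.\qed

\end{document}
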